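\documentclass[11pt]{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\bd}{\mathbf{d}}

\title{On the Existence of Equilibria in Delegation Games:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Delegation games model the choice that voters in liquid democracy face between casting a costly vote and relying on a neighbor. Bloembergen, Grossi and Lackner showed, by two different arguments, that these games have a pure-strategy Nash equilibrium if types are deterministic or if voting is effortless. We prove both theorems by one short greedy argument. It needs only the standing assumptions of their model: types are binary and independent, and voting directly is worth at least a coin toss. It therefore also settles the general case, which they left open.
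\end{abstract}

\section{Introduction}

In liquid democracy \citep{blum2016} a voter may hand her vote to a proxy, who may hand it on again. The person who finally casts the vote, the voter's \emph{guru}, thus depends on choices that others make, and it is not obvious that these choices can ever be stable. \citet{bgl2019} formalized the question by means of \emph{delegation games}, played on a directed network by agents who weigh the accuracy of their vote against the effort of casting it. Their two main theorems give a pure-strategy Nash equilibrium (NE) when types are deterministic (their Theorem~1) and when voting is effortless (their Theorem~2). They ask whether a NE exists without either restriction.

\paragraph{Contribution}
We show that every delegation game in their model, that is, with independent binary types and with direct voting worth at least a coin toss, has a NE (Theorem~\ref{thm:main}). Both of their theorems are special cases.

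The proof has two ideas. First, once probabilities are centered at $1/2$, the payoff from a delegation is a product of two numbers, one belonging to the delegator and one to her guru. Agents who lean towards the same type therefore agree on how to rank gurus. Second, we offer the role of guru to the agents in this order, \emph{from worst to best}. A change of guru is then never a change for the worse, so nobody has a reason to take back her vote.

For comparison, the original proof for deterministic types decomposes the network into strongly connected components, traverses the resulting acyclic graph, and checks three cases. The original proof for effortless voting follows best responses and controls them through identities and inequalities between the proximities of three agents. None of this is needed here, and we use no earlier result. The second of those proofs also asserts that best responses converge in effortless games when everybody starts by voting. We recover this too (Proposition~\ref{prop:dynamics}), with a brief proof in the Appendix.

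\paragraph{Related Work}
The closest work is that of \citet{bgl2019}. We are not aware of other proofs of their two theorems, or of an earlier answer to their question. Our first step, which separates the agents by the type they lean towards, adapts the first step of their proof for deterministic types.

\citet{egp2019} let agents rank gurus arbitrarily. They show that a NE may then fail to exist (see also \citealt{nsv2021}), and that on complete networks the sets of gurus in equilibria are the kernels of an associated digraph. We borrow their notion of an acceptable guru. \citet{egp2020} obtain existence on complete networks for single-peaked, symmetrical and distance-based preferences, in the last case by choosing gurus greedily in order of their acceptability thresholds. Our procedure is also greedy, but it works on any network and lets a later guru displace an earlier one. In this respect it resembles the construction of semi-kernels by \citet{cl1974}. Other variants of the game have been studied by \citet{zg2021}, who allow weighted delegations, and by \citet{brill2026}, who treat delegations as fallback options.

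\section{Preliminaries}

We recall the model of \citet{bgl2019}.

\subsection{Types, Accuracy and Effort}

Let $N=\{1,\dots,n\}$ be the set of agents. Agent $i$ has a \emph{type} $\tau_i\in\{0,1\}$, the outcome that is best for her. Types are independent random variables, and we put $x_i=\mathbb{P}(\tau_i=1)$. Two distinct agents $i$ and $j$ thus share a type with probability
\[
p_{i,j}=x_ix_j+(1-x_i)(1-x_j),
\]
called their \emph{proximity}. By spending an \emph{effort} $e_i\ge 0$, agent $i$ can cast a vote that matches her type with probability $q_i\in[0.5,1]$, her \emph{accuracy}. The model requires $q_i-e_i\ge 0.5$. Types are \emph{deterministic} if every $x_i$ is $0$ or $1$, and voting is \emph{effortless} if every $e_i$ is $0$.

\subsection{Delegation Games}

The agents are the nodes of an arbitrary directed graph $R\subseteq N^2$, and $j\ne i$ is a \emph{neighbor} of $i$ if $(i,j)\in R$. In a \emph{profile} $\bd=\langle d_1,\dots,d_n\rangle$, each agent $i$ either \emph{votes} ($d_i=i$) or \emph{delegates} to a neighbor $d_i$. The \emph{chain} of $i$ is obtained by following delegations from $i$. If it ends at an agent who votes, that agent is the \emph{guru} of $i$; in particular, an agent who votes is her own guru. If it runs into a cycle, $i$ has no guru. The utilities are
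\begin{equation}\label{eq:utility}
u_i(\bd)=
\begin{cases}
q_i-e_i & \text{if $i$ votes,}\\
q_g\,p_{i,g}+(1-q_g)(1-p_{i,g}) & \text{if $i$ has guru $g\ne i$,}\\
0.5 & \text{if $i$ has no guru.}
\end{cases}
\end{equation}
A \emph{delegation game} is any game of this form. A profile is a NE if no agent can strictly raise her utility by changing only her own choice.

\section{Equilibria in Delegation Games}

\subsection{Utilities as Products}

We work with the \emph{payoffs} $U_i=2u_i-1$, which give the same equilibria. Put
\[
y_i=2x_i-1,\qquad w_i=y_i(2q_i-1),\qquad c_i=2(q_i-e_i)-1\ge 0 .
\]
The familiar identity $2\big(ab+(1-a)(1-b)\big)-1=(2a-1)(2b-1)$ gives $2p_{i,g}-1=y_iy_g$. Applied once more, to Equation~\eqref{eq:utility}, it gives
\begin{equation}\label{eq:payoff}
U_i(\bd)=
\begin{cases}
c_i & \text{if $i$ votes,}\\
y_iw_g & \text{if $i$ has guru $g\ne i$,}\\
0 & \text{if $i$ has no guru.}
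\end{cases}
\end{equation}
We say that $i$ \emph{accepts} $g\neq i$ if $y_iw_g>c_i$, that is, if she would rather have guru $g$ than vote.

\subsection{Existence of Equilibria}

\begin{theorem}\label{thm:main}
Every delegation game (with independent binary types, and $q_i-e_i\ge 0.5$ for all $i$) has a pure-strategy NE.
\end{theorem}

\begin{proof}
Split the agents into those with $y_i\ge0$ and those with $y_i<0$. Delegating into the other group pays at most $0$, which is no better than voting, so equilibria of the two groups on their own combine into a NE of the whole game. Negating all the $y_i$ changes no payoff. We may therefore assume that $y_i\ge 0$ for all $i$. Number the agents so that $w_1\le\dots\le w_n$. Then for every $i$ the payoff $y_iw_g$ is non-decreasing in $g$.

Initially nobody has made a choice and nobody has a guru. Run the following rounds for $g=1,\dots,n$.
\begin{quote}
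\textbf{Round $g$.} If $g$ has already delegated, skip the round. Otherwise let $g$ vote. Then, as long as some agent $i$ accepts $g$, does not have guru $g$, and has a neighbor whose guru is $g$, let $i$ delegate to that neighbor, dropping any earlier choice.
\end{quote}
The neighbor's chain avoids $i$, since $i$ does not have guru $g$. So each delegation gives guru $g$ to $i$ and to all agents whose chains pass through $i$, and affects nobody else. Hence each round ends, and we obtain a profile $\bd$ in which everybody has a guru. Moreover, throughout the procedure,
\begin{equation}
\text{\itshape in round $g$ gurus change only to $g$, and a delegator remains a delegator.}\tag{$*$}
\end{equation}
In particular, the index of an agent's guru never decreases.

An agent who delegates in $\bd$ accepted her guru when she last delegated, so she also accepts her final guru. Thus $U_i(\bd)\ge c_i\ge0$ for all $i$, and nobody gains by voting or by closing a cycle. Any remaining deviation has an agent $i$ switch to a neighbor $j$ whose guru is some $h\ne i$. Suppose that $y_iw_h>U_i(\bd)$. Then $i$ accepts $h$. By~$(*)$, $j$ had guru $h$ at the end of round $h$. Since that round ended, $i$ had guru $h$ at that moment too, and so she was delegating. By~$(*)$ again, $i$ delegates in $\bd$ and has a guru $g\ge h$. Hence $U_i(\bd)=y_iw_g\ge y_iw_h$, a contradiction.
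\end{proof}

\begin{corollary}[\citealt{bgl2019}, Theorems 1 and 2]
A delegation game has a pure-strategy NE if its types are deterministic, and also if its voting is effortless.
\end{corollary}

\paragraph{Discussion}
Each round involves at most $n$ choices, so the procedure finds a NE after at most $n^2$ of them. Once the agents are numbered, the proof uses only that they rank gurus in a common order and that voting is at least as good as having no guru. It needs no relation between $c_i$, what voting is worth to $i$, and $w_i$, what her vote is worth to others. This is why effort causes no difficulty.

Effort does cause a difficulty for best responses. An agent may give up a costly vote in favor of a less accurate guru, and so harm those who rely on her. The order of our rounds prevents this, because she meets all less attractive gurus before anybody can rely on her own vote.

\begin{example}
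Take three agents, all of type $1$, with accuracies $q_1=0.7$, $q_2=0.8$, $q_3=0.9$ and efforts $e_1=e_2=0$, $e_3=0.3$. Let $R=\{(2,3),(3,2),(3,1)\}$. If everybody votes, the best response of agent $2$ is to delegate to $3$. The best response of $3$ is then to delegate to $1$, which leaves $2$ with utility $0.7$, less than she had at the start.

In our procedure, agent $1$ votes in round $1$ and $3$ delegates to her, while $2$ does not accept $1$ and stays undecided. In round $2$, agent $2$ votes and $3$ switches to her. Round $3$ is skipped. The result is the NE $\langle 1,2,2\rangle$.
\end{example}

Without effort no such harm occurs when play starts from direct voting, and the order of moves is immaterial. This is the property on which \citet{bgl2019} base their second theorem. It also follows quickly from Equation~\eqref{eq:payoff}.

\begin{proposition}\label{prop:dynamics}
In a delegation game with effortless voting, start from the profile in which everybody votes, and let agents make strictly improving moves one at a time, in any order. Then no move lowers the utility of any agent, and a NE is reached after finitely many moves (proof in Appendix~\ref{app:proof}).
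\end{proposition}

\section{Conclusions and Future Work}

The two known existence theorems for delegation games have a common cause: agents who lean towards the same type rank gurus alike. Admitting gurus from worst to best turns this observation into an equilibrium, for any network and any efforts that the model allows. Independence of types enters only through the identity $2p_{i,g}-1=y_iy_g$. It would be interesting to know which distributions of correlated types still guarantee a NE.

\appendix

\section{Proof of Proposition~\ref{prop:dynamics}}\label{app:proof}

\begin{proof}
Here $c_i=2q_i-1$. We maintain the invariant that every delegating agent $k$ has $U_k>c_k\ge0$, and hence has a guru. It holds at the start.

Let agent $i$, whose guru is $s$ (possibly $s=i$), make an improving move from $\bd$. Her new payoff exceeds $U_i(\bd)\ge c_i\ge 0$, so she now has a guru $t\ne i$, and
\[
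y_iw_t>U_i(\bd)\ge y_iw_s .
\]
The last step is an equality if $s\ne i$, and it reads $2q_i-1\ge y_i^2(2q_i-1)$ if $s=i$.

Another agent $k$ is affected only if her chain passes through $i$, and then her payoff changes from $y_kw_s>0$ to $y_kw_t$. In that case $y_iw_s>0$ as well. For $s\ne i$ this is the invariant, and for $s=i$ it holds because $w_i\ne0$ and $y_iw_i=y_i^2(2q_i-1)$. So $y_k$ and $y_i$ have the same sign, and $y_kw_t>y_kw_s$.

Thus no payoff falls, the invariant persists, and the sum of the payoffs strictly increases. As there are finitely many profiles, the process stops, and it can stop only at a NE.
\end{proof}

\end{document}
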